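\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Search}{\textsc{Search}}

\begin{document}
\title{Time-Invariant Tree Codes with Bounded Mean Decoding Work:
Gallager's Exponent Past the Cutoff Rate, and a Fraction of It up to Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Control over a noisy link calls for tree codes whose error probability falls exponentially with the delay. Khina, Halbawi and Hassibi showed that random linear time-invariant (LTI) tree codes keep this property under sequential decoding, with a reduced exponent, and with bounded mean complexity only below the cutoff rate $R_0$. We improve both the exponent and the rate, for binary-input output-symmetric channels with a finite output alphabet and capacity $0<C<1$.
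For almost every code of the same ensemble, a new decoder attains Gallager's random coding exponent at every rate below an explicit threshold $R_1\in(R_0,C)$, using a bounded mean number of branch computations and other operations per time step. Above the critical rate, no scheme without feedback has a larger exponent. At low rates, the ordinary stack decoder attains the expurgated exponent.
Finally, for every rate below capacity and sufficiently many channel uses per time step, multilevel LTI codes attain a channel-dependent constant fraction of Gallager's exponent, with any prescribed moment of the work bounded.
\end{abstract}

\section{Introduction}

A controller that observes an unstable plant through a noisy channel must act on its current estimates of all past measurements. The effect of a wrong estimate grows exponentially with its age, so its probability has to fall exponentially too. Sahai and Mitter~\cite{SM} made this requirement precise. It is known as \emph{anytime reliability}, and the codes that meet it are close relatives of Schulman's tree codes~\cite{Schulman}. Both the rate and the exponent matter, since together they determine which plants can be stabilized.

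Sukhavasi and Hassibi~\cite{SH} proved that a random linear time-invariant (LTI) tree code is anytime reliable under maximum-likelihood (ML) decoding, whose cost is in general exponential. Khina, Halbawi and Hassibi~\cite{KHH} replaced ML decoding by sequential decoding, at two costs. Their exponent $E_J$ is smaller than Gallager's exponent $E_G$ at all rates above the critical rate. Moreover, the mean complexity of a sequential decoder is unbounded above the cutoff rate $R_0$~\cite{JB,Arikan88}.

For time-varying codes, Jelinek~\cite{Jelinek} showed that a suitable metric bias recovers $E_G$; see also Palaiyanur and Sahai~\cite{PS}. As noted in~\cite{KHH}, this bias is in general at odds with bounded mean complexity. More recently, Dittmer and Ostrovsky~\cite{DO} and Wang~\cite{Wang} constructed explicit tree codes of constant rate and distance, and Wang's code has a fast worst-case decoder. That code is time varying, has rate $1/528$, and corrects a small fixed fraction of errors.

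We prove three results for symmetric binary-input channels with finite output alphabets.
\begin{itemize}
\item Almost every code of the ensemble of~\cite{KHH} can be decoded with exponent $E_G(R)$ and bounded mean work per time step, for all $R<R_1$, where $R_0<R_1<C$ (Theorem~\ref{thm:main}). The exponent is optimal between the critical rate and $R_1$.
\item At low rates the same codes attain the expurgated exponent under stack decoding (Theorem~\ref{thm:ex}), as anticipated in~\cite{KHH}.
\item At every $R<C$, if the number of channel uses per step is large, a structured LTI code attains a constant fraction of $E_G(R)$ with any prescribed moment of the work bounded (Theorem~\ref{thm:cap}).
\end{itemize}

The main idea is to separate two tasks that the bias of a sequential decoder performs at once. One metric guides the search, and a second decides how much searching is needed before a decision can be trusted. The second is a threshold test in the spirit of Forney's erasure decoding~\cite{Forney68}. To pass $R_0$, the search jumps over the depths at which its list would be longest, by sorting and matching syndromes. This device is Dumer's, for block codes~\cite{Dumer}; see~\cite{GLMS} for related information-set methods for convolutional codes.

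\section{Problem Setup}

Logarithms are to base 2. The channel $w$ is memoryless, has binary input and a finite output alphabet, and satisfies $w(z|0)=w(-z|1)$. Outputs that cannot occur are discarded, and the capacity satisfies $0<C<1$.

At time $t$ the encoder receives a block $\bb_t\in\mathbb{Z}_2^k$ and sends a branch $\bc_t\in\mathbb{Z}_2^n$, so that $R=k/n$. The decoder then revises its estimates of $\bb_1,\dots,\bb_t$.

\begin{defn}
Let $P_e(t,d)$ be the probability that the earliest wrong block in the estimate at time $t$ is block $t-d$. A scheme is \emph{$(R,\beta)$ anytime reliable} if $P_e(t,d)\le 2^{-\beta nd}$ for all $t$ and all $d\ge d_0$, for some $d_0$.
\end{defn}

\begin{defn}
The \emph{work} $W_t$ is the number of operations performed by the decoder at time $t$. The estimate is kept in memory and edited in place. An operation is a memory access, an arithmetic operation or comparison on bits or real metrics, or a branch computation, that is, the evaluation of one code branch along a stored path.
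\end{defn}

Counting branch computations is the convention of~\cite{KHH}. Each takes $O(t)$ bit operations, as does one step of the encoder.

Write each channel output as $z=(-1)^c\xi$, where $c$ is the input bit and the noise symbols $\xi$ are i.i.d.\ with law $w(\cdot|0)$, independent of the code. Then $w(z|x)=w(\xi|x\oplus c)$. We bound errors and work by functions of the code and of $\xi$ alone, for arbitrary tie-breaking. The bounds therefore hold for every message sequence, even one that depends on past noise through the control loop. In the analysis we subtract the transmitted path, so the correct path is $0$. We also extend $\xi$ to all integer times.

The letter $A$ denotes finite constants that do not depend on time, delay or window length, and $\poly(\ell)$ denotes a bound of the form $A\ell^A$.

\section{Preliminaries}

\subsection{Error Exponents}

Gallager's function and exponent~\cite{Gallager} are
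\[
E_0(\rho)=1+\rho-\log\sum_z\Big[w(z|0)^{\frac1{1+\rho}}+w(z|1)^{\frac1{1+\rho}}\Big]^{1+\rho},
\qquad
E_G(R)=\max_{0\le\rho\le1}\,[E_0(\rho)-\rho R].
\]
Since $0<C<1$, the likelihood ratio $w(\xi|1)/w(\xi|0)$ is not constant. The function $E_0$ is bounded and strictly concave on $[0,\infty)$, with $E_0(0)=0$, $E_0'(0)=C$ and $E_0''(0)<0$. The critical rate $R_{\rm crit}=E_0'(1)$ and the cutoff rate $R_0=E_0(1)$ satisfy $R_{\rm crit}<R_0<C$.

By the converse of Pinsker and Sahai~\cite[Th.~3.1]{Sahai}, the delay exponent of a scheme without feedback over such a channel is at most the sphere-packing exponent. That exponent equals $E_G(R)$ for $R\ge R_{\rm crit}$. The result to be improved is the following.

\begin{thm}[{\cite[Th.~6]{KHH}}]\label{thm:old}
For the ensemble of Definition~\ref{def:lti} below, under stack or Fano decoding with bias $B<R_0$, the ensemble average of $P_e(t,d)$ is at most $A2^{-E_J(B,R)nd}$, where
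\[
E_J(B,R)=\max_{0\le\rho\le1}\frac{\rho}{1+\rho}\big[E_0(\rho)+B-(1+\rho)R\big].
\]
\end{thm}

Since $\rho R_0<E_0(\rho)$ for $0<\rho<1$, we have $E_J(B,R)\le E_J(R_0,R)<E_G(R)$ for $R_{\rm crit}<R<C$.

\subsection{Tilted Costs}

For $\rho>0$, give the bit $x$ at a position with output $z$ the cost
\[
h_\rho(x,z)=-\log\frac{w(z|x)^{1/(1+\rho)}}{w(z|0)^{1/(1+\rho)}+w(z|1)^{1/(1+\rho)}}\in[0,\infty].
\]
This is the tilting used in the theory of guessing~\cite{Arikan96}. We have $\sum_x2^{-h_\rho(x,z)}=1$. Hence, on any set of positions, and even if the tilt varies with the position,
\begin{equation}\label{eq:kraft}
\#\{\text{binary words of total cost at most }y\}\le2^y .
\end{equation}
The symmetry of the channel gives
\begin{equation}\label{eq:mgf}
\E\,2^{\rho h_\rho(0,\xi)}=2^{\rho-E_0(\rho)} .
\end{equation}
The cost $h_\rho(0,\xi)$ of a correct bit is bounded and not constant.

Let $H_\rho(x;j,e)$ be the total cost of a word $x$ on branches $j+1,\dots,e$, taken to be zero if $e\le j$. Among words on the same branches, a smaller cost means a larger likelihood.

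\section{Linear Time-Invariant Codes}

\begin{defn}[LTI ensemble~\cite{SH,KHH}]\label{def:lti}
An LTI code sends $\bc_t=\sum_{j=1}^t\bG_{t-j+1}\bb_j$, where $\bG_i\in\mathbb{Z}_2^{n\times k}$. In the LTI ensemble, $\bG_1$ is fixed and has rank $k$, and $\bG_2,\bG_3,\dots$ are independent and uniform.
\end{defn}

Let $\cC_\ell$ be the set of code paths of $\ell$ branches with $\bb_1\ne0$. By time invariance, the first $\ell$ branches of a path after it leaves the correct path form a word of $\cC_\ell$, wherever it leaves.

\begin{lem}\label{lem:ens}
(a) Every word $x$ of $\ell$ branches satisfies $\Pr(x\in\cC_\ell)\le2^{-(n-k)(\ell-1)}$.

(b) Let $f_\ell\ge0$ be functions of the code with $\E f_\ell\le\epsilon_\ell$, where $\epsilon_\ell>0$. Then almost every code satisfies $f_\ell\le A\ell^2\epsilon_\ell$ for all $\ell$, with $A$ depending on the code.
\end{lem}

\begin{proof}
(a) The first branch of $x$ allows at most one $\bb_1\neq0$. Fix one of the $2^{k(\ell-1)}$ choices of the other blocks. Then $\bc_i$ is $\bG_i\bb_1$ plus a function of $\bG_1,\dots,\bG_{i-1}$, so $\bc_2,\dots,\bc_\ell$ are independent and uniform.

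(b) The sum $\sum_\ell f_\ell/(\ell^2\epsilon_\ell)$ has finite mean.
\end{proof}

As in~\cite{SH}, time invariance lets us apply (b) without a union bound over $t$.

\section{Decoding the LTI Ensemble}

For $0<R<C$, let $\lambda(R)$ be the positive root of $E_0(\lambda)=\lambda R$. This is the classical Pareto exponent of sequential decoding. Define
\[
\sigma(R)=\lambda(R)+\frac{E_G(R)}{1-R}.
\]
The second term equals $\max_{0\le\rho\le1}[\rho-(\rho-E_0(\rho))/(1-R)]$, which is nonincreasing in $R$. Thus $\sigma$ is continuous and strictly decreasing. Also $\sigma(R_0)>1$, and $\sigma(R)\to0$ as $R\to C$. Let $R_1\in(R_0,C)$ be the solution of $\sigma(R_1)=1$.

\begin{thm}\label{thm:main}
Let $0<R=k/n<C$, and let $0<\alpha\le1$ satisfy $\alpha<\sigma(R)$. There is a decoder for which
\[
P_e(t,d)\le\poly(d+1)\,2^{-E_G(R)nd}\quad\text{for all }t,d,
\qquad\text{and}\qquad \sup_t\E W_t^\alpha<\infty .
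\]
These bounds hold on average over the LTI ensemble, and also for almost every code in it, with constants depending on the code. In particular, if $R<R_1$, almost every code is $(R,\beta)$ anytime reliable for every $\beta<E_G(R)$, with bounded mean work per time step.
\end{thm}

The proof occupies the next three subsections. Choose $R'\in(R,C)$ with $\sigma(R')>\alpha$, let $\mu\in(0,1]$ attain the maximum in $E_G(R')$, and put
\[
\lambda=\lambda(R'),\qquad \gamma=\frac{E_G(R')}{1-R'},\qquad
\sigma=\lambda+\gamma,\qquad \nu=\min\{\sigma,R'/R\}>\alpha .
\]
Since $E_0(\mu)>\mu R'$, we have $\mu<\lambda$. Furthermore,
\begin{equation}\label{eq:theta}
\theta:=\mu-\gamma=\frac{\mu-E_0(\mu)}{1-R'}\in[0,\lambda].
\end{equation}

\subsection{Searching a Window}

Fix a node of the code tree as the \emph{root}, and consider the next $\ell$ branches. Depths are counted from the root, and nodes of depth $\ell$ are \emph{leaves}. Put
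\[
D_\rho(x;j,e)=H_\rho(x;j,e)-n(1-R')(e-j).
\]
Let $D^a(x;j,e)$ be the same quantity computed with tilt $\lambda$ on branches up to $a$ and tilt $\mu$ on later branches.

\begin{defn}
Let $m\ge0$ be an integer.
\begin{itemize}
\item A node $x$ of depth $e$ is \emph{light} if, for some $a\in\{0,\dots,e\}$, we have $D^a(x;j,e)\le m$ for all $0\le j\le e$.
\item A \emph{bridge} from depth $i$ to depth $e>i$ is a binary word $u$ on branches $i+1,\dots,e$ with $H_\mu(u;i+1,e-1)\le m$. Its first and last branches are unrestricted, and it need not belong to the code.
\item The root is \emph{reachable}. Another node is reachable if it is light or a leaf, and it is obtained by appending a bridge to a reachable ancestor.
\end{itemize}
Let $N(m)$ be the number of light nodes. The procedure $\Search(m)$ returns a most likely reachable leaf, if there is one.
\end{defn}

All three sets grow with $m$.

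\begin{lem}\label{lem:cost}
$\Search(m)$ can be carried out in $\poly(\ell)\,(2^m+N(m))$ operations.
\end{lem}

\begin{proof}
First compute the continuation of the root under zero input, using $\ell$ branch computations. By linearity, any path in the window can then be encoded or inverted in $\poly(\ell)$ operations.

We list the reachable nodes in order of depth. Fix $i<e$. By \eqref{eq:kraft} there are at most $2^{2n+m}$ bridges from $i$ to $e$. Costs are nonnegative, so the same bound holds for the prefixes of each length that respect the cost limit. A depth-first enumeration therefore takes $\poly(\ell)2^m$ operations.

Let $\mathbf P$ be a parity-check matrix of the code truncated to $e-i$ branches. For a reachable node $x$ of depth $i$, let $v(x)$ be its zero-input continuation up to depth $e$. Then $xu$ is a node of the code tree if and only if $\mathbf Pu=\mathbf Pv(x)$.

Suppose $e<\ell$, and fix $a\le e$. The node $xu$ is light with this $a$ if and only if
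\[
\max_{i\le j\le e}D^a(u;j,e)\le m
\qquad\text{and}\qquad
D^a(u;i,e)\le m-\max_{j\le i}D^a(x;j,i).
\]
Discard the bridges that violate the first condition, and sort the others lexicographically by $(\mathbf Pu,D^a(u;i,e))$. The partners of each $x$ form an interval of this list, which binary search finds. Every pair so produced is a light node, and each node is produced at most once per choice of $(i,a)$. Duplicates are removed by sorting.

If $e=\ell$, keep only a most likely bridge for each value of $\mathbf Pu$, and perform one lookup for each $x$.

All lists have size $2^{O(\ell)}$, so sorting and searching cost $\poly(\ell)$ per entry.
\end{proof}

\begin{lem}\label{lem:count}
If the root is correct, then $\E[N(m)^\nu\mid\xi]\le\poly(\ell)\,2^{\nu m}$.
\end{lem}

\begin{proof}
There are $\ell+1$ correct nodes. For $j<e$ and $a\le e$, let $N'$ count the nodes of depth $e$ that leave the correct path at depth $j$ and have $D^a(x;j,e)\le m$. These $\poly(\ell)$ classes cover all wrong light nodes. By \eqref{eq:kraft} and Lemma~\ref{lem:ens}(a),
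\[
\E[N'\mid\xi]\le A\,2^{m-n(R'-R)(e-j)} .
\]
If $\nu\le1$, apply Jensen's inequality. If $\nu>1$, use $N'\le2^{nR(e-j)}$ and $R(\nu-1)\le R'-R$ to get $\E[(N')^\nu\mid\xi]\le A2^m$.
\end{proof}

The next lemma is the source of the gain over the Pareto exponent. For the search to lose the correct path, that path must stop being light and then remain so for longer than any bridge can span.

\begin{lem}\label{lem:true}
Suppose the root is correct, and let $m^*$ be the least $m$ for which the correct leaf is reachable. Then $m^*$ depends only on $\xi$, $m^*\le A\ell$, and $\E\,2^{\sigma m^*}\le\poly(\ell)$.
\end{lem}

\begin{proof}
Reachability of the correct leaf involves only costs along the correct path, whose symbol we omit. These costs are bounded, so a single bridge suffices when $m\ge A\ell$. It remains to show that $\Pr(m^*>m)\le\poly(\ell)2^{-\sigma m}$.

Mark the depths $0$ and $\ell$, and all depths at which the correct node is light. If $m^*>m$, there are consecutive marked depths $a-1$ and $e+1$ between which the correct word is not a bridge. Then $a<e$, $H_\mu(a,e)>m$, and the correct nodes at depths $a$ and $e$ are not light.

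Put $X=\max_{j\le a}D_\lambda(j,a)$. Apply the definition of lightness to both nodes, with the tilt changing at $a$. We get $X>m$, and at least one of
\[
\text{(i)}\ \ X+D_\mu(a,e)>m,
\qquad\qquad
\text{(ii)}\ \ D_\mu(j,e)>m\ \text{ for some }j\in(a,e).
\]
By \eqref{eq:mgf} and the choice of $\lambda$, $\E\,2^{\lambda D_\lambda(j,a)}=1$. Hence $\E\,2^{\lambda X}\le\ell+1$. Also, $X$ is independent of the noise after depth $a$.

In case (i), add the inequalities $X>m$, $X+D_\mu(a,e)>m$ and $H_\mu(a,e)>m$ with the nonnegative weights $\lambda-\theta$, $\theta$ and $\gamma$. By \eqref{eq:theta},
\[
\lambda X+\big[\mu H_\mu(a,e)-n(e-a)(\mu-E_0(\mu))\big]>\sigma m .
\]
By \eqref{eq:mgf}, $2$ raised to the bracket has mean one. For fixed $(a,e)$, Markov's inequality bounds the probability of this case by $(\ell+1)2^{-\sigma m}$.

In case (ii), $\E\,2^{\mu D_\mu(j,e)}=2^{-n(e-j)E_G(R')}\le1$. By independence, the probability of this case is at most $(\ell+1)^22^{-(\lambda+\mu)m}$, and $\lambda+\mu\ge\sigma$.

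A union bound over $(a,e)$ finishes the proof.
\end{proof}

\subsection{The Decoder}

Write $E=E_G(R)$, and let $\rho\in(0,1]$ attain the maximum defining it. The \emph{score} of a path $x$ on branches $j+1,\dots,t$ is
\[
S(x;j,t)=\rho H_\rho(x;j,t)-n(t-j)(\rho-E_0(\rho)).
\]
A low score is evidence in favor of $x$. By \eqref{eq:mgf}, $\E\,2^{S(0;j,t)}=1$. The score of a correct branch is not constant, so $\E\,2^{S(0;0,1)/2}<1$ by strict concavity of the square root. We can therefore fix $\eta\in(0,nE]$ with
\begin{equation}\label{eq:drift}
\Pr\big(S(0;t-\ell,t)>0\big)\le2^{-\eta\ell}\qquad\text{for all }\ell .
\end{equation}

\begin{lem}\label{lem:imp}
For every $\xi$ and every real $y$,
\[
\Pr\big(S(x;t-\ell,t)\le y\text{ for some }x\in\cC_\ell\ \big|\ \xi\big)\le A\,2^{y-nE\ell}.
\]
\end{lem}

\begin{proof}
Such a word has cost at most $y/\rho+n\ell(1-E_0(\rho)/\rho)$. By \eqref{eq:kraft} and Lemma~\ref{lem:ens}(a), the probability $p$ in question is at most $A2^{(y-nE\ell)/\rho}$. Now use $p\le p^\rho$.
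\end{proof}

At time $t$ the decoder holds an old estimate of $t-1$ blocks and performs two steps.

\emph{Step 1 (choose how far back to revise).} For $\ell=1,\dots,t-1$, take the first $t-\ell$ blocks of the old estimate as the root. Run $\Search(0),\Search(1),\dots$ until a returned leaf $x$, viewed as a path from time $0$, satisfies
\begin{equation}\label{eq:test1}
S(x;j,t)\le0\qquad\text{for all }0\le j<t-\ell .
\end{equation}
Abandon this $\ell$ after $2^{\eta\ell/\nu}$ operations. Stop at the first successful $\ell$ and call it $L$. If there is none, put $L=t$.

\emph{Step 2 (revise).} Keep the first $t-L$ blocks. For $\ell=L,L-1,\dots,1$, take the first $t-\ell$ blocks of the new estimate as the root. Run $\Search(m)$ for $m=0,1,\dots$ until the returned leaf satisfies
\begin{equation}\label{eq:test2}
S(x;t-\ell,t)\le\sigma m .
\end{equation}
Adopt block $t-\ell+1$ of that leaf. If $2^{nE\ell/\nu}$ operations do not suffice, adopt the zero block.

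Along its estimate the decoder stores $U_i=\max_{j<i}S(x;j,i)$, computed by $U_i=\max\{U_{i-1},0\}+S(x;i-1,i)$ with $U_0=0$. Test \eqref{eq:test1} reads $U_{t-\ell}+S(x;t-\ell,t)\le0$, so it costs $O(\ell)$ operations.

\subsection{Proof of Theorem~\ref{thm:main}}

Consider the window of length $\ell$ that ends at time $t$, with the correct root. Define
\[
Y_\ell=\max\{\sigma m^*,\,S(0;t-\ell,t)\}\ge0,\qquad \bar m=\lceil Y_\ell/\sigma\rceil .
\]
Both depend only on $\xi$. By Lemma~\ref{lem:true}, $\bar m\le A\ell$ and $\E\,2^{Y_\ell}\le\poly(\ell)$.

By Lemma~\ref{lem:cost}, running $\Search(0),\dots,\Search(\bar m)$ and testing the results costs at most $T_\ell:=\poly(\ell)(2^{\bar m}+N(\bar m))$. Condition on $\xi$, apply Lemma~\ref{lem:count}, and use $\nu\le\sigma$. This gives
\begin{equation}\label{eq:T}
\E\,T_\ell^\nu\le\poly(\ell)\,\E\,2^{\nu Y_\ell/\sigma}\le\poly(\ell).
\end{equation}

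\emph{Error probability.} Let $\cE_{t,\ell}$ be the event that $T_\ell>2^{nE\ell/\nu}$, or that some $x\in\cC_\ell$ has $S(x;t-\ell,t)\le Y_\ell$. By \eqref{eq:T}, Markov's inequality, and Lemma~\ref{lem:imp} with $y=Y_\ell$,
\begin{equation}\label{eq:E}
\Pr(\cE_{t,\ell})\le\poly(\ell)\,2^{-nE\ell}.
\end{equation}

Suppose the earliest wrong block at time $t$ is block $t-\ell+1$. We show that $\cE_{t,\ell}$ occurs.

If $\ell>L$, this block was kept. The leaf that ended Step~1 then leaves the correct path at depth $t-\ell$. By \eqref{eq:test1}, its score from there on is at most $0\le Y_\ell$.

If $\ell\le L$, the block was chosen in Step~2 from a correct root. For $m\ge m^*$, $\Search(m)$ returns a leaf of score at most $S(0;t-\ell,t)$, so \eqref{eq:test2} holds at $m=\bar m$ at the latest. Thus the budget can run out only if $T_\ell>2^{nE\ell/\nu}$. Otherwise a leaf $x\in\cC_\ell$ is accepted at some $m$. Its score is at most $S(0;t-\ell,t)$ if $m\ge m^*$, and at most $\sigma m<\sigma m^*$ if $m<m^*$. In both cases it is at most $Y_\ell$.

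Hence $P_e(t,d)\le\Pr(\cE_{t,d+1})$, and \eqref{eq:E} gives the first claim.

\emph{Work.} Define
\[
\cF_\ell=\bigcup_{p\ge\ell}\big(\cE_{t-1,p}\cup\{S(0;t-p,t)>0\}\big),
\qquad
\cF'_\ell=\bigcup_{p>\ell}\cE_{t,p}.
\]
By \eqref{eq:drift} and \eqref{eq:E}, $\Pr(\cF_\ell)\le\poly(\ell)2^{-\eta\ell}$ and $\Pr(\cF'_\ell)\le\poly(\ell)2^{-nE\ell}$.

Outside $\cF_\ell$, the root used in Step~1 for this $\ell$ is correct, and the correct leaf satisfies \eqref{eq:test1}. So does every leaf that is at least as likely. The call therefore succeeds within $T_\ell$ operations, if its budget permits. Outside $\cF'_\ell$, the root used in Step~2 is correct, and that call also costs at most $T_\ell$. The two calls with window $\ell$ thus cost at most a constant times
\[
V_\ell=T_\ell+2^{\eta\ell/\nu}\mathbf 1_{\cF_\ell}+2^{nE\ell/\nu}\mathbf 1_{\cF'_\ell},
\qquad\text{where}\quad \E\,V_\ell^\nu\le\poly(\ell).
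\]

For $\ell\ge2$ these calls are made only if Step~1 failed at $\ell-1$. That failure implies the event
\[
\mathcal G_\ell=\cF_{\ell-1}\cup\{T_{\ell-1}>2^{\eta(\ell-1)/\nu}\},
\]
whose probability is at most $\poly(\ell)2^{-\eta\ell}$. Let $\mathcal G_1$ be the sure event. Since $\alpha\le1$,
\begin{equation}\label{eq:W}
W_t^\alpha\le A\sum_{\ell\ge1}\mathbf 1_{\mathcal G_\ell}V_\ell^\alpha .
\end{equation}
By H\"older's inequality, the mean of the right side is at most
$A\sum_\ell\Pr(\mathcal G_\ell)^{1-\alpha/\nu}(\E V_\ell^\nu)^{\alpha/\nu}$, which is finite because $\alpha<\nu$.

\emph{A fixed code.} Given the code, neither the probability of $\cE_{t,\ell}$ nor the mean of the right side of \eqref{eq:W} depends on $t$. Apply Lemma~\ref{lem:ens}(b) to the former. The latter has a finite ensemble average, so it is finite almost surely. \hfill$\square$

\subsection{Low Rates}

Let $Z=\sum_z\sqrt{w(z|0)w(z|1)}\in(0,1)$, so that $R_0=1-\log(1+Z)$. Let $h_2$ be the binary entropy function, and define $\delta_R\in(0,1/2)$ by $h_2(\delta_R)=1-R$. Put $R_x=1-h_2(Z/(1+Z))$. For $R<R_x$, the expurgated exponent $-\delta_R\log Z$ exceeds $E_G(R)$.

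Expurgated bounds are known for LTI codes under ML decoding~\cite{SH}, and for sequential decoding of time-varying codes~\cite{Jelinek}. The following theorem treats sequential decoding of LTI codes. As in~\cite{BF}, no codeword needs to be removed.

\begin{thm}\label{thm:ex}
Let $0<R<R_x$. Use the stack algorithm with the Fano metric and bias $R_0$, and output at time $t$ the first node of depth $t$ to reach the top of the stack. Almost every code of the LTI ensemble is then $(R,\beta)$ anytime reliable for all $\beta<-\delta_R\log Z$, with a bounded mean number of branch computations per incorrect subtree.
\end{thm}

\begin{proof}
The metric of a bit is $M(x,z)=\log\frac{2w(z|x)}{w(z|0)+w(z|1)}-R_0$. Put $\phi_x=2^{M(x,\xi)/2}$, $u=\sqrt{w(z|0)}$ and $v=\sqrt{w(z|1)}$. By the Cauchy--Schwarz inequality,
$I:=\frac12\sum_z(u+v)\sqrt{u^2+v^2}\le\sqrt{1+Z}$.
Symmetrizing in $u$ and $v$ gives
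\begin{gather*}
\E[\phi_1/\phi_0]=Z,\qquad
\E[1/\phi_0]=\frac{I}{\sqrt{1+Z}}\le1,\qquad
\E[\phi_0+\phi_1]=I\sqrt{1+Z}\le1+Z,\\
\E\,\phi_1=\frac{\sqrt{1+Z}}2\sum_z uv\,\frac{u+v}{\sqrt{u^2+v^2}}\le Z .
\end{gather*}
Consequently, for $\zeta\ge1$, both $\E[1+\zeta\phi_1/\phi_0]$ and $\E[\phi_0+\zeta\phi_1]$ are at most $1+\zeta Z$.

Measure path metrics from the start of an incorrect subtree, and let $M_j$ be the metric of the next $j$ correct branches. A node $x\in\cC_\ell$ can reach the top of the stack only if $M(x)\ge\inf_jM_j$. Let $q(x)$ be the probability of this inequality. Then
\[
q(x)\le\sum_{j=0}^{\ell}\E\,2^{(M(x)-M_j)/2}.
\]
The terms $j<\ell$ come from Markov's inequality. The last term covers all $j\ge\ell$, by the maximal inequality for the supermartingale $2^{-M_j/2}$. Write $|x|$ for the Hamming weight. The single-letter bounds give $\sum_x\zeta^{|x|}q(x)\le(\ell+1)(1+\zeta Z)^{n\ell}$, where the sum is over all binary words. By Lemma~\ref{lem:ens}, for each fixed $\zeta\ge1$ almost every code satisfies
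\begin{equation}\label{eq:ex}
\sum_{x\in\cC_\ell}\zeta^{|x|}q(x)\le\poly(\ell)\,2^{-n\ell[1-R-\log(1+\zeta Z)]}.
\end{equation}
For $\zeta=1$ the bracket is $R_0-R>0$. Summing over $\ell$ bounds the computation.

For $\delta<\delta_R$, Lemma~\ref{lem:ens}(a) and the Borel--Cantelli lemma show that, almost surely, $|x|\ge\delta n\ell$ for all $x\in\cC_\ell$ and all large $\ell$. Then \eqref{eq:ex} gives the error exponent $\delta\log\zeta+1-R-\log(1+\zeta Z)$. Take $\zeta=\delta_R/((1-\delta_R)Z)$, which exceeds one because $R<R_x$. As $\delta\uparrow\delta_R$, the exponent tends to $-\delta_R\log Z$.
\end{proof}

\section{LTI Codes for All Rates Below Capacity}

To go past $R_1$ we add structure to the code. The construction combines Pinsker's idea of separately decoded outer tree codes~\cite{Pinsker}, the multilevel rate allocation of Blokh and Zyablov~\cite{BZ}, and Forney's generalized minimum distance weights~\cite{Forney66}. Define
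\[
E^\star(R)=\sup_{R<r<C}\ \frac{r-R}{1+\int_0^r dy/E_G(y)} .
\]
Without the $1$ in the denominator, this is the Blokh--Zyablov exponent for block codes.

Near capacity, $E_G(y)\sim a(C-y)^2$ for some $a>0$, so the integral is asymptotic to $1/(a(C-r))$. Taking $r=(R+C)/2$ gives
\[
\liminf_{R\to C}E^\star(R)/E_G(R)\ge1/4 .
\]
Since $E^\star$ is positive and nonincreasing, the ratio $E^\star/E_G$ is bounded below on $(0,C)$ by a positive constant depending on the channel.

\begin{thm}\label{thm:cap}
Let $R\in(0,C)$ be rational, $0<\beta<E^\star(R)$ and $0<\alpha<\infty$. For every sufficiently large $n$ such that $k=nR$ is an integer, there are an LTI code and a decoder with $P_e(t,d)\le A2^{-\beta nd}$ for all $t,d$, and with $\sup_t\E W_t^\alpha<\infty$. The constants depend on $n$.
\end{thm}

\begin{proof}
\emph{Parameters.} Choose $r<C$ and $\beta<\beta_1<\beta_2$ such that
\[
\int_0^r\Big(1-\frac{\beta_2}{E_G(y)}\Big)dy>R+\beta_2 .
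\]
The integrand is decreasing, so by lowering $r$ if necessary we may assume $E_G(r)>\beta_2$. Choose an integer $K$ with $(1+1/K)\beta_1\le\beta_2$. For $i=1,\dots,J$ put
\[
g=\lfloor nr/J\rfloor,\qquad r_i=\frac{(J-i+1)r}{J},\qquad
\delta_i=\frac{\beta_2}{E_G(r_i)},\qquad k_i=\lfloor g(1-\delta_i)\rfloor-3,
\]
and let $k'=\sum_ik_i$. As $n\to\infty$, $k'/n$ tends to a Riemann sum of the integral above. Take first $J$ and then $n$ large enough that all $k_i\ge1$ and
\begin{equation}\label{eq:par}
\alpha(K+1)g<n\beta,\qquad k'-k\ge n\beta_2,\qquad (J+1)2^{-n\beta_2}\le2^{-n\beta_1}.
\end{equation}

\emph{The code.} An \emph{outer code}, drawn from the LTI ensemble, maps $k$ bits to $k'$ bits per step. Its output is split into $J$ streams. An LTI \emph{level code} maps the $k_i$ bits of stream $i$ to a symbol $s^i\in\mathbb{Z}_2^g$. Finally, a fixed matrix $\mathbf Q$ maps $s=(s^1,\dots,s^J)$ to the $n$ transmitted bits. The composition is LTI. Omitting the outer code gives the \emph{supercode}.

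We choose level code $i$ so that, for every $\ell$, each path of length $\ell$ with a nonzero first input has at least $\delta_i\ell$ nonzero symbols. Such a code exists. If all its generator matrices are uniform, each such path is uniform, and the probability of a violation is at most
$\sum_{\ell\ge1}2^{\ell(k_i+1+g\delta_i-g)}\le1/3$.

\emph{Weights.} For a received branch $z$, let $p_i(s)$ be the largest $w(z|\mathbf Qs')$ over all $s'$ that agree with $s$ in levels $1,\dots,i$. Let $p'_i(s)$ be the largest over all $s'$ that first differ from $s$ at level $i$. With $\rho_i$ attaining $E_G(r_i)$, put
\[
\kappa_i(s)=\max\Big\{0,\ nE_G(r_i)+\frac{\rho_i}{1+\rho_i}\log\frac{p'_i(s)}{p_i(s)}\Big\},
\qquad \kappa=\max_i\kappa_i ,
\]
with $\kappa_i(s)=\infty$ if $p_i(s)=0$. The weight $\kappa_i$ depends only on levels $1,\dots,i$. If $s$ and $s'$ first differ at level $i$, then $p_i'(s)\ge p_i(s')$ and $p_i'(s')\ge p_i(s)$. Therefore
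\begin{equation}\label{eq:gmd}
\kappa_i(s)+\kappa_i(s')\ge2nE_G(r_i).
\end{equation}

For the correct symbol $0$,
\[
\Big(\frac{p'_i(0)}{p_i(0)}\Big)^{\frac{\rho_i}{1+\rho_i}}
\le\Bigg[\sum_{s'}\Big(\frac{w(\xi|\mathbf Qs')}{w(\xi|0)}\Big)^{\frac1{1+\rho_i}}\Bigg]^{\rho_i},
\]
where the sum runs over at most $2^{nr_i}$ nonzero vectors. For uniform $\mathbf Q$, Jensen's inequality and \eqref{eq:mgf} bound the mean of the right side by $2^{-nE_G(r_i)}$. We can thus fix $\mathbf Q$ with $\E\,2^{\kappa(0)}\le J+1$.

\emph{Clean paths.} Call a supercode path \emph{clean on} $(j,\tau]$ if, for every $j\le j'<\tau$, its total $\kappa$-weight on $(j',\tau]$ is less than $n\beta_2(\tau-j')$. We claim that a prefix of depth $j$ has at most one extension that is clean on $(j,\tau]$, and that it can be found in $\poly(\tau-j)2^{g(\tau-j)}$ operations.

Suppose levels $1,\dots,i-1$ of the extension are known. Consider two continuations of level $i$ whose inputs first differ at step $j'+1$. By the distance property and \eqref{eq:gmd}, their $\kappa_i$-weights on $(j',\tau]$ add up to at least $2n\beta_2(\tau-j')$. So at most one continuation satisfies the cleanness inequalities with $\kappa_i$ in place of $\kappa$. Exhaustive search, one level at a time, proves the claim.

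\emph{The decoder.} It holds a code path of some depth $\tau$, initially $0$, and pads its blocks with zeros to form the estimate. At time $t$ it takes the prefix of depth $\max\{0,\tau-K(t-\tau)\}$ and looks for its clean extension to depth $t$. If that extension exists and belongs to the outer code, it becomes the held path.

\emph{Analysis.} Call a time $t'$ \emph{good} if the correct path is clean on $(0,t']$, and count $0$ as good. Good times are the strict record minima of the random walk with increments $\kappa(0)-n\beta_2$. Let $\mathcal N_a$ be the event that, for some integer $p\ge\max\{a,0\}$, the correct path has weight at least $n\beta_2p$ on $(t-p,t]$. By \eqref{eq:par} and Markov's inequality, $\Pr(\mathcal N_a)\le A2^{-n\beta_1a}$ for every real $a$. If $[t',t]$ contains no good time, the walk at time $t$ is no lower than at its last record, so $\mathcal N_{t-t'+1}$ occurs.

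After time $t$, let the held path have depth $\tau$, and let $j\le\tau$ be the length of its longest correct prefix. Put $\ell=t-j$ and $f=\tau-j$. Two things must have happened.

First, at every time from $\tau+1+\lfloor f/K\rfloor$ to $t$, the search started from a correct prefix and nothing was adopted. None of these times is good, so $\mathcal N_{\ell-(1+1/K)f}$ occurs. This also holds if the range of times is empty, since the index is then nonpositive.

Second, if $f\ge1$, the clean extension of the correct prefix on $(j,\tau]$ exists, and its input sequence lies in the set $\cC_f$ of the outer code. After subtraction of the correct path, this extension is determined by $\xi$ and does not depend on the outer code. By Lemma~\ref{lem:ens}(a) and \eqref{eq:par}, the event has conditional probability at most $A2^{-n\beta_2f}$ given $\xi$.

For fixed $\ell$ and $f$, the two events together have probability at most
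\[
A\,2^{-n\beta_1(\ell-(1+1/K)f)}\,2^{-n\beta_2f}\le A\,2^{-n\beta_1\ell}.
\]
Given the outer code, their joint probability does not depend on $t$. Sum over $f\le\ell$ and apply Lemma~\ref{lem:ens}(b). For almost every outer code,
\[
\Pr(t-j\ge\ell)\le A2^{-n\beta\ell}\qquad\text{for all }t,\ell .
\]
An error in block $t-d$ implies $t-j>d$, which proves the error bound. The window searched at time $t+1$ has length at most $(K+1)(t-j+1)$. Hence $W_{t+1}\le\poly(t-j+1)\,2^{(K+1)g(t-j)}$, and the first inequality in \eqref{eq:par} bounds its moment of order $\alpha$.
\end{proof}

\section{Numerical Example}

Take the channel simulated in~\cite{KHH}, a binary symmetric channel with crossover probability $0.01$. Here $R_{\rm crit}\approx0.559$, $R_0\approx0.738$ and $C\approx0.919$.

Direct evaluation gives $E_0(0.87)>0.662$ and $E_0(0.43)>0.363$. Hence $\lambda(0.76)>0.87$ and $E_G(0.76)/0.24>0.15$. It follows that $\sigma(0.76)>1$, so $R_1>0.76$. Table~\ref{tbl} compares the exponents at three rates available with $n=20$. The last two new exponents meet the converse.

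\begin{table}[h]
\centering
\caption{Anytime exponents guaranteed with bounded mean computation}
\label{tbl}
\begin{tabular}{|c|c|c|}
\hline
$R$ & Theorem~\ref{thm:old}, $B\uparrow R_0$ & This paper\\ \hline
$0.20$ & $0.538$ & $0.566$ (Theorem~\ref{thm:ex})\\
$0.70$ & $0.044$ & $0.067$ (Theorem~\ref{thm:main})\\
$0.75$ & none, since $R>R_0$ & $0.041$ (Theorem~\ref{thm:main})\\ \hline
\end{tabular}
\end{table}

\section{Discussion}

For random LTI tree codes, bounded mean work costs nothing in the anytime exponent on $[R_{\rm crit},R_1)$. This does not contradict the converses for sequential decoding~\cite{JB,Arikan88}. They concern decoders that advance one branch at a time, whereas $\Search$ uses linearity to cross many branches without visiting the intermediate nodes.

Several limitations remain. We do not claim that $R_1$ is the best threshold; on the erasure channel, Gaussian elimination works up to capacity~\cite{SH}. Between $R_1$ and $C$ we obtain bounded mean work only with a fraction of the optimal exponent. Theorem~\ref{thm:cap} also needs a large $n$, and computing its weights takes time exponential in $n$. The codes are not explicit, the constants have not been optimized, and we bound moments of the work rather than its worst case. We leave open whether LTI codes can attain $E_G(R)$ with bounded mean work at every rate below capacity on every symmetric channel.

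\end{document}
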